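# Stable Injectivity of Random Convolutional ReLU Layers With an Order-Optimal Number of Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully connected ReLU layer with Gaussian weights is stably injective once its output dimension exceeds its input dimension by a constant factor. For a convolutional layer with $c$ input channels and overlapping filters of side $K$ in $d$ dimensions, that theory applies only patch by patch and requires order $cK^d$ output channels. We prove that order $c+\log K$ channels suffice. With high probability, for all image sizes at once, the Jacobian is nearly an isometry on every linear region. The layer is then bi-Lipschitz on the whole input space, with distortion arbitrarily close to the optimal value $\sqrt2$. Both terms in the channel count are necessary. As an application, a simple iteration recovers every signal in the range of a random convolutional generator of fixed depth from compressive measurements.

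## 1 Introduction

Inverting a neural network on its range is a basic task in generative modelling and in compressed sensing with generative priors [1]. The task is well posed when each layer
$$\Phi(x)=\sqrt2\,\mathrm{ReLU}(Wx)$$
is injective with a Lipschitz inverse. For a dense Gaussian matrix $W$, a constant ratio of output to input dimension is enough. Generators for images and audio, however, are convolutional. Their ratio is $m/c$, where $m$ and $c$ count output and input channels, and one would like the same conclusion for them.

Two obstacles stand in the way. The first is weight sharing. A sinusoidal input sees only $2m$ independent Gaussian variables, so concentration is too weak for a union bound over a net of inputs. The second is that the activation pattern depends only on the direction of each patch, while the norms of neighbouring patches may differ by arbitrary factors. An estimate with error proportional to $\|x\|$ says nothing about the faint patches, and a loss of information there already destroys injectivity.

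In 2018, Hand and Voroninski [2] analysed generative priors through the Weight Distribution Condition (WDC), which they verified for dense Gaussian layers with logarithmic expansion. Ma et al. [3] used this condition for two-layer convolutional generators. In 2020, Daskalakis et al. [4] proved the WDC for dense layers with constant expansion. Applied to each patch, their theorem covers convolutional layers with $m\gtrsim cK^d$, which is the best earlier bound that we know for our problem. In 2022, Puthawala et al. [5] showed that expansion $10.5$ makes large dense Gaussian layers injective, and gave a deterministic criterion for convolutional layers. Nachum et al. [6] studied the effect of a random convolutional layer on a fixed pair of inputs. Cherapanamjeri and Nelson [7] proved that polylogarithmically many randomized Hadamard blocks reproduce Gaussian averages uniformly on the unit ball. Their error is additive, so it does not yield injectivity.

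In this paper we determine the order of the number of channels for overlapping filters. The contributions are the following.

- We show that $m\gtrsim c+\log K$ channels reproduce all distances of the infinitely wide layer up to a small *relative* error. This gives stable injectivity and a nearly isometric Jacobian.
- We show that this order is necessary for bounded distortion.
- We obtain a uniform compressed sensing guarantee for deep convolutional generators.

Section 2 fixes notation, and Section 3 develops the probabilistic tools. Section 4 states and proves the main results. Section 5 lists the questions that remain.

## 2 Notations and preliminaries

A signal is a map $x:\mathbb Z^d\to\mathbb R^c$. The letter $C$ denotes constants that depend only on $d$. The norm $\|\cdot\|$ is Euclidean for vectors and signals, and is the operator norm for matrices. A box is a product of integer intervals. A *dyadic box of shape* $L\in\mathbb N_0^d$ has the form $\prod_i[j_i2^{L_i},(j_i+1)2^{L_i})$. Table 1 collects the other symbols.

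**Table 1.** Main notations.

| Symbol | Meaning |
|---|---|
| $Q$ | The filter window $\{0,\dots,K-1\}^d$ |
| $w(q)$, $q\in Q$ | Independent $m\times c$ matrices with i.i.d. $N(0,1)$ entries |
| $x_t^F$ | The patch $(x(t+q)1_F(q))_{q\in Q}$ for $F\subseteq Q$; $x_t=x_t^Q$ |
| $Y_t^F(x)$ | The response $\sum_{q\in F}w(q)x(t+q)$; $Y_t=Y_t^Q$ |
| $\lvert y\rvert$ | The Euclidean norm divided by $\sqrt m$, for arrays with $m$ rows |
| $\mathbb T$, $e_\omega$ | A torus $\prod_i\mathbb Z/n_i$ and its characters $\exp(2\pi\mathrm i\sum_i\omega_it_i/n_i)$ |
| $\operatorname{avg}$ | The average over a finite set |

**Definition 1 (Convolutional layer).** An image of size $N$ is a signal with period $N$ in each coordinate. Its norm is taken over one period. We put
$$(Wx)(t)=(mK^d)^{-1/2}Y_t(x),\qquad \Phi(x)=\sqrt2\,\mathrm{ReLU}(Wx),\qquad \mathcal D(x,y)=\mathbb E\|\Phi(x)-\Phi(y)\|^2 .$$

For real $a,b$, the sum $(a_+-b_+)^2+((-a)_+-(-b)_+)^2$ lies between $(a-b)^2/2$ and $(a-b)^2$. Since $w$ and $-w$ have the same law,
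$$\tfrac12\|x-y\|^2\le\mathcal D(x,y)\le\|x-y\|^2.\tag{1}$$

**Definition 2 (Distortion).** The distortion of $\Phi$ is the ratio of the supremum to the infimum of $\|\Phi(x)-\Phi(y)\|/\|x-y\|$ over $x\ne y$. It is infinite if the infimum is zero.

**Definition 3 (Levels).** The function $\delta(q)=\min(q+1,K-q)$ is 1-Lipschitz on $\mathbb Z$ and positive exactly on $\{0,\dots,K-1\}$. The *level* of a point of this interval is $\lfloor\log_2\delta(q)\rfloor$. For $\lambda\in\mathbb Z^d$, let $\Lambda_\lambda$ be the set of $q\in Q$ whose $i$-th coordinate has level $\lambda_i$ for every $i$.

The nonempty sets $\Lambda_\lambda$ form a Whitney-type partition of $Q$, and $|\Lambda_\lambda|\le\prod_i2^{\lambda_i+1}$.

## 3 Probabilistic tools

**Definition 4 (Likely events).** Let $0<\gamma\le1/2$. A statement is *$\gamma$-likely* if, for some $C$, it holds with probability at least $1-\exp(-\gamma^Cm)$ whenever $m\ge\gamma^{-C}(c+\log 2K)$.

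A $\gamma^C$-likely statement is $\gamma$-likely. So is the conjunction of at most $(2K/\gamma)^C$ statements that are $\gamma$-likely with a common constant.

**Definition 5 (Gaussian discrepancy).** Let $a,b\in\mathbb R^m$, and let $v,v'$ lie in a real Hilbert space. We write $\Delta(a,b;v,v')$ for the Wasserstein distance $W_2$ between two laws on $\mathbb R^2$: the uniform law on the $m$ points $(a_j,b_j)$, and the centered Gaussian law whose covariance is the Gram matrix of $v,v'$. Complex spaces are regarded as real ones.

The discrepancy is 1-Lipschitz in each argument, for the norms $|\cdot|$ and $\|\cdot\|$ respectively. It does not increase when $a$ and $v$ are multiplied by the same number in $[0,1]$.

We use Gaussian concentration, volumetric nets, and the bound $\mathbb P(\|G\|>3\sqrt m)\le e^{-m/2}$ for a real standard Gaussian $m\times c$ matrix with $c\le m$ [8]. We also need three published results.

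- **Talagrand's inequality [9].** If $X$ has density $f$ with respect to a standard Gaussian law, then there is a map $T$ such that $T(X)$ is standard Gaussian and $\mathbb E\|X-T(X)\|^2\le2\mathbb E\log f(X)$. One may take the monotone triangular map, which depends measurably on $f$.
- **Empirical measures [10].** For $m$ independent samples from a centered Gaussian law on $\mathbb R^2$ with bounded covariance, the empirical law satisfies $\mathbb EW_2^2\le Cm^{-1/2}$.
- **Knight's theorem [11, Chapter V].** If continuous martingales $M^1,\dots,M^n$ start at zero and have zero cross-variations, then $M^i=\beta^i(\langle M^i\rangle)$ for independent Brownian motions $\beta^i$ on an extension of the probability space.

**Lemma 1 (Operator norm).** *Let $w(q)$, $q\in\mathbb T$, be independent standard Gaussian $m\times c$ matrices with $m\ge c$, and fix $f:\mathbb T\to\mathbb R$. With probability at least $1-2|\mathbb T|e^{-m/2}$, all $\xi:\mathbb T\to\mathbb R^c$ satisfy*
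$$\sum_{t\in\mathbb T}\Big|\sum_qf(q)w(q)\xi(t+q)\Big|^2\le36\|f\|^2\|\xi\|^2.$$

*Proof.* The Fourier transform makes the operator block diagonal, as in [12], with blocks $\sum_qf(q)w(q)e_\omega(q)$. The real and imaginary parts of a block each have i.i.d. Gaussian entries of variance at most $\|f\|^2$. A union bound finishes the proof. ∎

The patches themselves satisfy the matching identity $\sum_{t,q}f(q)^2\|\xi(t+q)\|^2=\|f\|^2\|\xi\|^2$. We use it together with Lemma 1 without further comment.

A standard complex Gaussian matrix has independent standard real and imaginary parts. We call such matrices $G_i$ *fresh* for a filtration $(\mathcal F_i)$ if $G_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$.

**Lemma 2 (Adapted Gaussian sums).** *Let $G_1,\dots,G_n$ be fresh matrices with $m$ rows. Let $v_i,v_i'$ be $\mathcal F_{i-1}$-measurable vectors such that $v=(v_i)$ and $v'=(v_i')$ have norm at most $C$. Then it is $\gamma$-likely that*
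$$\Delta\Big(\operatorname{Re}\sum_iG_iv_i,\ \operatorname{Re}\sum_iG_iv_i';\ v,v'\Big)\le\gamma.$$

*Proof.* Put $\theta=\gamma/4$. Let $S_i$ be the Gram matrix of $(v_k)_{k\le i}$ and $(v'_k)_{k\le i}$. Choose a deterministic family of at most $\theta^{-C}$ bounded positive semidefinite matrices such that every possible $S_n$ has a member $S\succeq S_n$ with $\operatorname{tr}(S-S_n)\le\theta^2$.

Fix a member $S$ and keep only the terms with $S_i\preceq S$. This is a predictable stopping rule. Add a last term with conditionally i.i.d. Gaussian rows that brings the total covariance to $S$. Let $X$ be the running $m\times2$ sum and $S'$ its accumulated covariance. For each fixed $\Theta\in\mathbb R^{m\times 2}$, the process
$$\exp\big(\mathrm i\langle\Theta,X\rangle+\tfrac12\operatorname{tr}(\Theta S'\Theta^T)\big)$$
is a bounded martingale. Hence the final sum has i.i.d. $N(0,S)$ rows.

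The $W_2$ distance from its empirical law to $N(0,S)$ has mean at most $Cm^{-1/4}$ and is a $Cm^{-1/2}$-Lipschitz function of standard Gaussians. It is therefore $\gamma$-likely to be at most $\theta$. Except with probability $2e^{-m/2}$, the added term has $|\cdot|$-norm at most twice the square root of the trace of its covariance. Take a union bound over $S$ and use the member close to $S_n$. The discrepancy is at most $\theta+2\theta+\theta$. ∎

The next lemma turns coefficients chosen after seeing all the weights into predictable ones. Exposing coordinates in decreasing order of size is an idea of [7]. Conditioning on a bad event before transporting is Marton's argument [13].

**Lemma 3 (Ordered coupling).** *Let $G_\omega$, $\omega\in\Omega$, be independent standard complex Gaussian matrices of one size. Let $\mathcal A$ be a finite set of labels with weights $\rho:\mathcal A\to[0,\infty)$, and let $h\ge\max\{1,\log(|\Omega||\mathcal A|)\}$. Suppose that, on an event $\mathcal E$ of probability at least $e^{-h}$, labels $a_\omega$ are chosen with $\sum_\omega\rho(a_\omega)\le P$.*

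*Then, under $\mathbb P(\cdot\mid\mathcal E)$, there are a random ordering $(\omega_i)$ of $\Omega$, a filtration for which $(\omega_i,a_{\omega_i})$ is $\mathcal F_{i-1}$-measurable, and fresh matrices $\tilde G_i$ such that*
$$\mathbb E\sum_i\rho(a_{\omega_i})\|G_{\omega_i}-\tilde G_i\|_F^2\le8Ph.$$

*Proof.* Rescale so that $P=1$. Order $\Omega$ so that $\rho_i=\rho(a_{\omega_i})$ is nonincreasing. Let $\mathcal F_{i-1}$ be generated by the first $i$ pairs $(\omega_k,a_{\omega_k})$ and the first $i-1$ matrices $G_{\omega_k}$.

Let $\pi_i$ be the conditional probability of the $i$-th pair, given all earlier pairs and matrices. Let $f_i$ be the conditional density of $G_{\omega_i}$ given $\mathcal F_{i-1}$, relative to the Gaussian law. Both are evaluated at the realized values.

Before conditioning on $\mathcal E$, the matrices indexed by any fixed list of distinct indices are independent Gaussians. Thus the joint density of the first $i$ pairs and matrices, relative to counting measure times Gaussian measure, satisfies
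$$\prod_{k\le i}\pi_kf_k\le e^h.$$
Summation by parts gives $\sum_i\rho_i\log(\pi_if_i)\le\rho_1h\le h$. Moreover, $\log(1/\pi_i)\le2h+e^{-2h}/\pi_i$ and $\mathbb E(1/\pi_i)\le e^h$. Therefore
$$\mathbb E\sum_i\rho_i\log f_i\le h+2h+|\Omega|e^{-h}\le4h.$$
Define $\tilde G_i$ by applying Talagrand's map to $G_{\omega_i}$, conditionally on $\mathcal F_{i-1}$. Since $\rho_i$ is $\mathcal F_{i-1}$-measurable, the claim follows. ∎

## 4 Main results

We begin with a finite description of convolution outputs. Let $\mathbb T$ have sides $n_i\le K/\gamma$, and let $\Lambda\subseteq\mathbb T$ be a box. Gaussian weights on $\Lambda$ can be completed by auxiliary independent variables and written as
$$w(q)=|\mathbb T|^{-1/2}\operatorname{Re}\sum_{\omega\in\mathbb T}G_\omega e_\omega(q),$$
where the $G_\omega$ are independent standard complex Gaussian matrices. For $\xi:\mathbb T\to\mathbb R^c$ we then have
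$$Y_t^\Lambda(\xi)=\operatorname{Re}\sum_\omega G_\omega\hat\xi_\omega(t),\qquad \hat\xi_\omega(t)=|\mathbb T|^{-1/2}\sum_{q\in\Lambda}e_\omega(q)\xi(t+q).$$
The map $\xi_t^\Lambda\mapsto\hat\xi(t)$ is a linear isometry.

Given an integer $R$, put $r=(2R+1)^d$. To vectors $\zeta_\omega=(\zeta_{\omega,k})_{\|k\|_\infty\le R}\in\mathbb C^{cr}$ we associate
$$z_\omega(t)=\sum_k\zeta_{\omega,k}e_{\omega+k}(-t).\tag{2}$$
Cauchy–Schwarz in $k$ and Parseval's identity give, for arbitrary matrices $E_\omega$,
$$\operatorname*{avg}_{t\in\mathbb T}\Big\|\sum_\omega E_\omega z_\omega(t)\Big\|^2\le r\sum_\omega\|E_\omega\|^2\|\zeta_\omega\|^2.\tag{3}$$
We call $z$ a *code* over $\mathcal A\subset\mathbb C^{cr}$ if every $\zeta_\omega$ lies in $\mathcal A$, $\|\zeta\|\le2$, and $\|z(t)\|\le2$ for all $t$.

**Lemma 4 (Covering of convolution outputs).** *There are $R\le C\gamma^{-2}$ and a deterministic set $\mathcal A$ with $\log|\mathcal A|\le\gamma^{-C}(c+\log2K)$ for which the following is $\gamma$-likely. Every $\xi$ with $\|\xi\|\le1$ has a code $z$ such that*
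$$\operatorname*{avg}_{t\in\mathbb T}\Big(\Big|Y_t^\Lambda(\xi)-\operatorname{Re}\sum_\omega G_\omega z_\omega(t)\Big|^2+\|\hat\xi(t)-z(t)\|^2\Big)\le\gamma^2.$$

*Proof.* Enlarge $\Lambda$ by $1/2$ on each side, and smooth its indicator on the continuous torus with the product Fejér kernel of degree $R$. The result $\varphi=\sum_k\varphi_ke_k$ satisfies $0\le\varphi\le1$ and $\sum_k|\varphi_k|^2\le1$. In coordinate $i$, the error at distance $s$ from the endpoints is at most $\min\{1,Cn_i/(Rs)\}$. Hence $\|\varphi-1_\Lambda\|^2\le C|\mathbb T|/R$. By Lemma 1, replacing $1_\Lambda$ with $\varphi$ costs $C/R$ in mean square.

After this replacement the coefficients have the form (2), with
$$\zeta_{\omega,k}=\varphi_k|\mathbb T|^{-1/2}\sum_se_{\omega+k}(s)\xi(s).$$
They satisfy $\|\zeta\|\le1$ and $\|z(t)\|\le1$.

Let $\mathcal A$ consist of $0$ and of $\theta2^{-j-1}$-nets of the balls of radius $2^{-j}$, for $0\le j\le\log_2(|\mathbb T|/\theta)$. Each net needs at most $(6/\theta)^{2cr}$ points. Rounding changes $\zeta_\omega$ by at most $\theta\max\{\|\zeta_\omega\|,|\mathbb T|^{-1/2}\}$. It therefore changes $\zeta$ by at most $2\theta$, and each $z(t)$ by at most $2\theta\sqrt r$. When all $\|G_\omega\|\le6\sqrt m$, inequality (3) bounds the mean square change of the response by $Cr\theta^2$. Take $R=\lceil C\gamma^{-2}\rceil$ and $\theta=\gamma/(C\sqrt r)$. ∎

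We next show that bounded signals have nearly Gaussian responses at most pixels of a box whose size is comparable to that of the filter. The Brownian term in the statement will represent a second signal that lives on a larger scale.

**Lemma 5 (One scale).** *Let $\mathbb T$ have sides $n_i\le K/\gamma$. Let $F\subseteq Q$ be a disjoint union of at most $2^d$ boxes, and let $B$ be a box with least corner $0$ and $|B|\ge\gamma|\mathbb T|$. Assume that all these boxes have $i$-th side at most $n_i/2$. Let $\beta_\nu$, $\nu\in\mathbb T$, be independent standard Brownian motions in $\mathbb C^m=\mathbb R^{2m}$, independent of $w$, and put*
$$X_t(p)=\operatorname{Re}\sum_\nu\beta_\nu(p_\nu)e_\nu(-t).$$
*It is $\gamma$-likely that, for all signals with $\|\xi\|,\|\xi'\|\le1$ and all $p\ge0$ with $\sum_\nu p_\nu\le4$,*
$$\operatorname*{avg}_{t\in B}\Delta\Big(Y_t^F(\xi),\ Y_t^F(\xi')+X_t(p);\ \ \xi_t^F\oplus0,\ (\xi')_t^F\oplus\big(\textstyle\sum_\nu p_\nu\big)^{1/2}\Big)^2\le\gamma^2.$$

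*Proof.* Put $\theta=\gamma^2/C$. For each box $\Lambda$ of $F$, the set $B+\Lambda$ embeds in $\mathbb T$. Restrict $\xi$ and $\xi'$ to this set and apply Lemma 4 with accuracy $\theta$. Use independent auxiliary variables for different boxes.

Round each $p_\nu$ down to a multiple of $\tau=1/\lceil|\mathbb T|/\theta^2\rceil$. By Lévy's maximal inequality, it is $\gamma$-likely that every $\beta_\nu$ moves by at most $C\sqrt\tau$ in $|\cdot|$-norm on every grid interval in $[0,4]$. By Parseval, rounding then changes $X$ by at most $C\theta$ in root mean square on $\mathbb T$. It changes $(\sum p_\nu)^{1/2}$ by at most $\theta$. Since $|B|\ge\gamma|\mathbb T|$, all approximations together cost at most $\gamma/2$ in root mean square on $B$.

After rounding, $\beta_\nu(p_\nu)$ is a standard Gaussian matrix of normalized increments applied to the vector $\sqrt\tau(1,\dots,1,0,\dots,0)^T$. The approximating pair thus has the form
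$$\operatorname{Re}\sum_{\omega\in\Omega}G_\omega\big(v_\omega(t),v'_\omega(t)\big).$$
Here $\Omega$ consists of at most $2^d+1$ copies of $\mathbb T$, and the matrices are padded with unused Gaussian columns to a common size. The label of an index is either a pair $(\zeta_\omega,\zeta'_\omega)$, with weight $\|\zeta_\omega\|^2+\|\zeta'_\omega\|^2$, or a rounded $p_\nu$, with weight $p_\nu$. The total weight, $\|v(t)\|$ and $\|v'(t)\|$ are all at most $C$.

Let $\mathcal E$ be the event that one of the finitely many choices of codes and rounded $p$ has root mean square discrepancy above $\gamma/2$ on $B$. Put $h=\gamma^{C_1}m$ and suppose that $\mathbb P(\mathcal E)\ge e^{-h}$. Choose a violating family on $\mathcal E$ and apply Lemma 3. By (3), passing to the fresh matrices changes the pair by at most $Crh/(\gamma m)$ in expected mean square on $B$. For large $C_1$, the root mean square change is at most $\gamma/8$ with probability at least $3/4$.

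By Lemma 2, with probability at least $3/4$ the new pair has discrepancy at most $\gamma/8$ at every $t\in B$. These two facts contradict the violation. Hence $\mathbb P(\mathcal E)<e^{-h}$. The lower bound on $h$ required by Lemma 3 holds once $m\ge\gamma^{-C}(c+\log2K)$. ∎

The last lemma is deterministic. It says that most patches of an arbitrary signal are concentrated near one level, and that this level is shared by a substantial part of a box of the corresponding shape. Write $\mu(S)=\sum_{s\in S}\|x(s)\|^2$ and $M(t)=\mu(t+Q)$.

**Lemma 6 (Scale of a patch).** *For $0<\eta\le1/2$ there is $1\le\Gamma\le\eta^{-C}$ with the following property. If $M(t)>0$ for all $t\in Q$, then there are $E\subseteq Q$ with $|Q\setminus E|\le\eta|Q|$ and $L:E\to\{0,\dots,\lfloor\log_2K\rfloor\}^d$ such that:*

1. *for all $t\in E$ and $o\in\mathbb Z^d$,*
$$\mu(t+\Lambda_{L(t)+o})\le\Gamma M(t)\prod_i2^{-|o_i|/(2d)-(o_i)_+};$$
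2. *if $B(t)$ is the dyadic box of shape $L(t)$ containing $t$, then the volumes of the distinct boxes $B(t)$, $t\in E$, sum to at most $\Gamma|Q|$.*

*Proof.* Fix a direction $i$ and a line of $Q$ in that direction, identified with $\{0,\dots,K-1\}$. Summing $\mu$ over the window in the other directions gives a measure $\mu'$ with $M(t)=\mu'[t,t+K)$. Put
$$U(t)=\max\{\mu'[t,K),\ \mu'[K,t+K)\}\in[M(t)/2,M(t)].$$
This function is first nonincreasing and then nondecreasing. Cut each monotone part into maximal intervals $I$ of constant *height* $g=\lfloor\log_2U\rfloor$. Each height occurs at most twice. The union of the windows of $I$ has mass at most
$$2^{g+2}\le4M(t)\qquad(t\in I).\tag{4}$$
Set $L_i(t)=\lfloor\log_2|I|\rfloor$. Let $p_l(t)$ be the fraction of $M(t)$ at level $l$ in direction $i$, and let $\kappa=Cd/\eta$.

*Low levels.* A site has level $l$ for at most $2^{l+1}$ values of $t$. By (4), $\sum_{t\in I}p_{L_i-k}(t)\le8\cdot2^{-k}|I|$. Markov's inequality gives
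$$p_{L_i-k}(t)\le\kappa2^{-k/2}\quad\text{for all }k\ge0,\tag{5}$$
outside a fraction $28/\kappa$ of $I$.

*High levels.* If the line contains a pixel of height below $g-k$, let $D_k(I)$ be the total length of the intervals with height in $[g-k,g]$. Otherwise let $D_k(I)=K$. Each interval is counted in at most $2(k+1)$ sums of the first kind. At most $2(k+1)$ intervals are of the second kind. Hence
$$\sum_ID_k(I)\le4(k+1)K.$$
In the first case, the pixel $t'$ of height below $g-k$ nearest to $t\in I$ is within distance $D_k(I)$, because all pixels between them have height in $[g-k,g]$. If $2^l>D_k(I)$, the sites at level $l$ for $t$ lie in the window of $t'$, and so $p_l(t)\le2^{1-k}$. In the second case such levels are empty.

Outside intervals of total length $7K/\kappa$, we have $D_k(I)\le\kappa(k+1)^3|I|$ for all $k\ge0$. On the remaining intervals, $p_{L_i+o}(t)\le2^{1-k}$ whenever $2^o>2\kappa(k+1)^3$. Choosing the largest such $k$, if there is one, gives
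$$p_{L_i+o}(t)\le C\kappa^{2d}2^{-2do}\quad\text{for all }o\ge0.\tag{6}$$

Let $E_0$ be the set of pixels that satisfy (5) and (6) in all directions. It misses at most $\eta|Q|/2$ pixels. The relative mass of $t+\Lambda_\lambda$ is at most the geometric mean of its $d$ marginal fractions. This proves assertion 1 on $E_0$.

*Counting boxes.* By (5) and (6), there is an integer $s_0\le C\log(1/\eta)$ such that, for $t\in E_0$ and each direction $j$, at least half of $M(t)$ lies at levels within $s_0$ of $L_j(t)$.

Fix an interval $I$ in direction $i$, and let $j\ne i$. The level of a site in direction $j$ is the same for all $t\in I$. By (4), each value of $L_j$ on $I\cap E_0$ accounts for at least $1/8$ of the mass of the union of the windows. A site is counted by at most $2s_0+1$ values. Thus the vector $L$ takes at most $V=(16s_0+8)^{d-1}$ values on $I\cap E_0$.

We now prune one direction at a time, as in Solyanik estimates for the strong maximal function [14]. Put $\theta=\eta/(6dV)$. To obtain $E_i$ from $E_{i-1}$, delete $t$ if the segment of $B(t)$ through $t$ in direction $i$ contains fewer than $\theta2^{L_i(t)}$ pixels $t'\in E_{i-1}$ with $L(t')=L(t)$.

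An interval $I$ meets at most three dyadic intervals of length $2^{L_i}$, so it loses at most $3V\theta|I|$ pixels. Hence $E=E_d$ has the required size. By induction on the directions, each $B(t)$ with $t\in E$ contains at least $\theta^d|B(t)|$ pixels $t'\in E_0$ with $B(t')=B(t)$. These pixel sets are disjoint for distinct boxes. The total volume is therefore at most $\theta^{-d}|Q|$. ∎

We can now state the main theorem.

**Theorem 1.** *For each $d$ there is a constant $C$ with the following property. Let $0<\varepsilon\le1/2$ and*
$$m\ge\varepsilon^{-C}(c+\log2K).$$
*With probability at least $1-\exp(-\varepsilon^Cm)$, for every $N$ and all images $x,y$ of size $N$,*
$$\Big|\,\|\Phi(x)-\Phi(y)\|^2-\mathcal D(x,y)\Big|\le\varepsilon\|x-y\|^2.\tag{7}$$

**Corollary 1 (Stable injectivity).** *Almost surely on the event of Theorem 1:*

1. *$(\frac12-\varepsilon)\|x-y\|^2\le\|\Phi(x)-\Phi(y)\|^2\le(1+\varepsilon)\|x-y\|^2$ for all $x,y$;*
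2. *the Jacobian $J_x$ of $\Phi$ satisfies $\|J_x^TJ_x-I\|\le\varepsilon$ whenever $Wx$ has no zero entry;*
3. *$\|W\|^2\le1+\varepsilon$, and the map $x\mapsto\sqrt2\,W^T\Phi(x)-x$ is $\varepsilon$-Lipschitz.*

**Corollary 2 (Compressed sensing).** *Let $\mathcal G=\Phi_H\circ\dots\circ\Phi_1$, where each layer satisfies Corollary 1 with $\varepsilon=2^{-H-2}$. Let $k$ be the input dimension and $n_l$ the output dimension of layer $l$. Let $A$ have $m_A$ rows and i.i.d. $N(0,1/m_A)$ entries, independent of $\mathcal G$, with*
$$m_A\ge C4^H\Big(k\sum_{l=1}^H\log(en_l/k)+\log(1/p)\Big).$$
*Put $V=2^{H/2}W_1^T\cdots W_H^T$. With probability at least $1-p$, for all $x^*$, $x^0$ and $y=A\mathcal G(x^*)+e$, the iteration*
$$x^{i+1}=x^i+VA^T\big(y-A\mathcal G(x^i)\big)$$
*satisfies $\|x^i-x^*\|\le2^{-i}\|x^0-x^*\|+2^{H+2}\|e\|$.*

**Proposition 1 (Optimality).** *For any weights, the distortion of $\Phi$ is at least $\sqrt2$, and it is infinite if $m<c$. For Gaussian weights, suppose that $K\ge3$ divides $N$, and put $n=\lceil(K^d-2^d)/2\rceil$. If $\kappa\ge1$ and*
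$$m\le\frac{\log n}{2\log(3e\kappa^2)},$$
*then the distortion exceeds $\kappa$ with probability at least $1-e^{-\sqrt n}-2^{-n}$.*

**Remark 1.** Fix $d$ and a target distortion larger than $\sqrt2$. The number of Gaussian channels needed to meet this target at all image sizes is of order $c+\log K$. In particular, constant expansion suffices whenever $c\ge\log K$. The value $\sqrt2$ is known for dense layers [15].

**Remark 2.** Assertion 2 of Corollary 1 is the WDC of [2] for two equal inputs. Corollary 2 needs only this case, because its iteration feeds the residual back through a fixed linear map, as the GLM-tron algorithm does [16].

**Remark 3.** Consider a transposed convolution with stride $\sigma$, filter side $\sigma K$ and $m$ output channels. After rearranging its output, it is a layer of Definition 1 with $\sigma^dm$ channels. The results therefore cover upsampling layers, with $\sigma^dm$ in place of $m$.

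*Proof of Theorem 1.* Fix a small $\eta>0$. In Steps 1–4, the signals $x,u$ are supported in $[0,2K)^d$, with $\|u\|\le1$ and $M(t)>0$ on $Q$. Take $\Gamma,E,L$ from Lemma 6, and put
$$\Delta_t=\Delta\big(Y_t(x)/\sqrt{M(t)},\ Y_t(u);\ x_t/\sqrt{M(t)},\ u_t\big).$$
We first show that it is $\eta$-likely that all such $x,u$ satisfy
$$\sum_{t\in E}\Delta_t^2\le C\eta^2|Q|.\tag{8}$$
The parameters $s,\gamma,s_1$ below are chosen in this order and depend only on $\eta$ and $d$. Each of $2^s$, $1/\gamma$ and $2^{s_1}$ is at most $\eta^{-C}$. Let $\mathbb T_0=(\mathbb Z/2K)^d$.

**Step 1: truncating the filters.** Apply Lemma 1 on $\mathbb T_0$ to the indicators of all the sets $\Lambda_\lambda$. Fix an offset $o$ and one of the boxes $B=B(t)$, of shape $L$. Suppose that $\Lambda_\lambda$ is nonempty for $\lambda=L+o$. Cut $B$ into dyadic boxes $B'$ with sides $\min\{2^{L_i},2^{(\lambda_i-1)_+}\}$. Then
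$$\sum_{t\in B'\cap Q}|Y_t^{\Lambda_\lambda}(x)|^2\le36|\Lambda_\lambda|\,\mu(B'+\Lambda_\lambda),\qquad|\Lambda_\lambda|\le4^d|B'|\prod_i2^{(o_i)_+}.$$
For each $t\in B'$, the set $B'+\Lambda_\lambda$ is covered by the sets $t+\Lambda_{\lambda'}$ with $\|\lambda'-\lambda\|_\infty\le1$. Apply assertion 1 of Lemma 6 to the pixels $t\in E\cap B'$ with $B(t)=B$. Then sum over $B'$ and $B$ using assertion 2. This gives
$$\sum_{t\in E}\frac{|Y_t^{\Lambda_{L(t)+o}}(x)|^2+\mu(t+\Lambda_{L(t)+o})}{M(t)}\le C\Gamma^2\,2^{-\|o\|_1/(2d)}|Q|.$$
For $s=\lceil C\log(1/\eta)\rceil$, the square roots of these bounds over $\|o\|_\infty>s$ sum to at most $\eta|Q|^{1/2}$. Define
$$F_L=\bigcup_{\|o\|_\infty\le s}\Lambda_{L+o}.$$
By Minkowski's inequality, in proving (8) we may restrict the response and the patch of $x$ to any union of level sets that contains $F_{L(t)}$.

Put $l_0=\lfloor\log_2(\eta^2K)\rfloor$. Let $F_\circ$ be the box of points whose levels are all at least $l_0$. Let $F_*\supseteq F_\circ$ be the box of points whose levels are all at least $l_0-2s$. Each misses at most $2d\eta^2|Q|$ points of $Q$. By Lemma 1, we may restrict the response and the patch of $u$ to either box.

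**Step 2: pixels for which $F_{L(t)}$ meets $F_\circ$.** Here $F_{L(t)}\subseteq F_*$, so we restrict both signals to $F_*$. Cover $Q$ by dyadic cubes $B$ of side $2^{(l_0-2s)_+}$. Their total volume is at most $2^d|Q|$, and $|B|\ge\eta^C|\mathbb T_0|$.

For every $t\in B$ we have $B+F_*\subseteq t+Q$. The restriction of $x$ to $B+F_*$ is therefore $\alpha\xi$, with $\|\xi\|\le1$ and $0\le\alpha\le\sqrt{M(t)}$. Apply Lemma 5 with $p=0$ to translates of $\xi$ and $u$. Multiplying the first coordinate by $\alpha/\sqrt{M(t)}$ does not increase the discrepancy. These pixels thus contribute at most $C\eta^2|Q|$ to (8).

**Step 3: pixels for which $F_{L(t)}$ misses $F_\circ$.** Put $\gamma=\eta/\Gamma$, and apply Lemma 4 to $F_\circ\subseteq\mathbb T_0$. Its matrices $G_\omega$ are independent of the weights outside $F_\circ$. Choose $s_1\ge s$ such that
$$2\pi d\sqrt r\,(R+1)2^{-s_1}\le\gamma.$$
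For each $L$ with $F_L\cap F_\circ=\emptyset$, an *$L$-cell* is a dyadic box in $[0,2K)^d$ of shape $((L_i-s_1)_+)_i$.

*Claim.* It is $\eta$-likely that for every code $z$ there is an array $(b_t)_{t\in\mathbb T_0}$ with
$$\operatorname*{avg}_{t\in\mathbb T_0}\Big|b_t-\operatorname{Re}\sum_\omega G_\omega z_\omega(t)\Big|^2\le\gamma^2,\tag{9}$$
such that, for all these $L$, all $L$-cells $B$ and all $\|\xi\|\le1$,
$$\operatorname*{avg}_{t\in B}\Delta\big(Y_t^{F_L}(\xi),\ b_t;\ \xi_t^{F_L}\oplus0,\ 0\oplus z(t)\big)^2\le16\gamma^2.\tag{10}$$

To prove the claim, let $\mathbb T_L$ have sides $2^{L_i+s+2}$. Lemma 5 applies to $F_L$, $\mathbb T_L$ and an $L$-cell moved to the origin, with accuracy $\min\{\gamma,2^{-(s+s_1+2)d}\}$. By Markov's inequality, it is $\eta$-likely that the weights outside $F_\circ$ have this property: for every $L$, the conditional probability over $\beta$ that Lemma 5 fails is at most $\exp(-\eta^Cm)$. Fix such weights.

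Put $h=\gamma^2m/(128r)$. Suppose that some code violates the claim with probability at least $e^{-h}$. Condition on this event, choose a violating code, and apply Lemma 3 with weights $\|\zeta_\omega\|^2$. Define
$$b_t=\operatorname{Re}\sum_i\tilde G_iz_{\omega_i}(t).$$
By (3), the left side of (9) has expectation at most $32rh/m=\gamma^2/4$. So (9) holds with probability at least $3/4$.

Fix an $L$-cell $B$ with least corner $t_B$. Round each frequency $\omega_i/(2K)$, coordinate by coordinate, to the nearest frequency of $\mathbb T_L$. Let $\nu_i\in\mathbb T_L$ be its index, and put
$$Z_\nu=\sum_{i:\nu_i=\nu}\tilde G_iz_{\omega_i}(t_B),\qquad p_\nu=\sum_{i:\nu_i=\nu}\|z_{\omega_i}(t_B)\|^2.$$
Using independent Brownian bridges, reveal each $\tilde G_i$ continuously during its step. The real coordinates of all the $Z_\nu$ become continuous martingales. Their cross-variations vanish, because only one $\nu$ moves at a time and its increments are isotropic in $\mathbb R^{2m}$. Each coordinate of $Z_\nu$ has final quadratic variation $p_\nu$. Knight's theorem gives independent Brownian motions with $Z_\nu=\beta_\nu(p_\nu)$.

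We have $\sum_\nu p_\nu=\|z(t_B)\|^2\le4$. Except with probability $\exp(-\eta^Cm)$, Lemma 5 with $\xi'=0$ therefore bounds the left side of (10) by $\gamma^2$ after two substitutions: $z(t)$ is replaced by $z(t_B)$, and $b_t$ is replaced by
$$b'_t=\operatorname{Re}\sum_\nu Z_\nu e_\nu(t_B-t).$$

For $t\in B$, the $j$-th coordinate of $t-t_B$ is less than $2^{L_j-s_1}$. Formula (2) and the choice of $s_1$ give
$$\sum_i\big\|z_{\omega_i}(t)-z_{\omega_i}(t_B)e_{\nu_i}(t_B-t)\big\|^2\le4r\big(\pi d(R+1)2^{-s_1}\big)^2\le\gamma^2.$$
Thus $\|z(t)\|$ and $\|z(t_B)\|$ differ by at most $\gamma$. Moreover, $b_t-b'_t$ is an adapted Gaussian sum with these small coefficients. By Lemma 2, the bound $|b_t-b'_t|\le2\gamma$ is $\gamma$-likely.

A union bound over $L$, $B$ and $t$ gives (10) with probability at least $3/4$. Hence (9) and (10) hold together with positive probability. This contradicts the choice of the code and proves the claim.

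Now apply the claim to the code of $u$. On an $L$-cell $B$ we have $B+F_L\subseteq t+Q$ for all $t\in B$, so $x$ can be normalized as in Step 2. Subdivide each box $B(t)$ into $L(t)$-cells. By Lemma 6 their total volume is at most $\Gamma|Q|$, so the errors in (10) sum to at most $16\gamma^2\Gamma|Q|\le16\eta^2|Q|$.

By (9) and Lemma 4, we may replace $b_t$ with $Y_t^{F_\circ}(u)$ and $z(t)$ with $\hat u(t)$. Since $F_L$ and $F_\circ$ are disjoint, the resulting Gram matrix is that of the two restricted patches. This completes the proof of (8).

**Step 4: from laws to distances.** For $\alpha>0$, put $\psi(a,b)=(\alpha a+b)_+-(\alpha a)_+$. This function is 1-Lipschitz in $b$ and takes values between $0$ and $b$. Its derivative in $a$ is at most $\alpha$ in absolute value, and vanishes unless $\alpha|a|\le|b|$. Consequently, uniformly in $\alpha$,
$$|\psi(a,b)-\psi(a',b')|\le|b-b'|+|b|\min\{1,\,2|a-a'|/|a|\}.\tag{11}$$
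Let $\mathrm{err}_t$ be the difference between $|\mathrm{ReLU}(Y_t(x+u))-\mathrm{ReLU}(Y_t(x))|^2$ and its expectation for fixed $x,u$.

Suppose that $\Delta_t\le\sqrt\eta$. Couple the Gaussian pair $(a,b)$ optimally with the empirical pair $(a',b')$. Here $a$ is standard normal and $b$ has variance at most one. Splitting according to whether $|a|\le\eta^{1/3}$ gives
$$\mathbb E\min\{1,\,2|a-a'|/|a|\}^4\le5\eta^{1/3}.$$
Take $\alpha=\sqrt{M(t)}$. By Cauchy–Schwarz, the left side of (11) has $L^2$ norm at most $C\eta^{1/12}$. Since $\mathbb E\psi(a,b)^2\le1$, we obtain $|\mathrm{err}_t|\le C\eta^{1/12}$.

By (8) and Lemma 6, at most $C\eta|Q|$ pixels remain. For these we use $|\mathrm{err}_t|\le1+|Y_t(u)|^2$. Lemma 5 with $F=B=Q$ gives $\operatorname{avg}_{t\in Q}(|Y_t(u)|-\|u_t\|)^2\le\eta^2$. The remaining pixels therefore contribute at most $C\eta|Q|$.

**Step 5: summation.** By homogeneity and continuity, all signals $x,u$ now satisfy
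$$\operatorname*{avg}_{t\in Q}|\mathrm{err}_t|\le C\eta^{1/12}\sum_{s\in[0,2K)^d}\|u(s)\|^2.$$
For images of size $N$, put $u=y-x$ and sum this inequality over all $N^d$ translates. Over one period we get $\sum_t|\mathrm{err}_t|\le C\eta^{1/12}(2K)^d\|u\|^2$. The left side of (7) is at most $2K^{-d}\sum_t|\mathrm{err}_t|$. Taking $\eta=(\varepsilon/C)^{12}$ proves the theorem. None of the events used depends on $N$. ∎

*Proof of Corollary 1.* Assertion 1 follows from (1) and (7).

If $Wx$ has no zero entry, then every patch of $x$ is nonzero. Dominated convergence and symmetry give $\mathcal D(x+\tau u,x)/\tau^2\to\|u\|^2$ as $\tau\to0$. Thus (7) yields $\big|\|J_xu\|^2-\|u\|^2\big|\le\varepsilon\|u\|^2$, which is assertion 2.

Almost surely $W$ has no zero row, so such points $x$ are dense. At these points,
$$2W^TW=J_x^TJ_x+J_{-x}^TJ_{-x},\qquad\sqrt2\,W^TJ_x=J_x^TJ_x.$$
The first identity bounds $\|W\|$. The second shows that the continuous piecewise linear map in assertion 3 has derivative of norm at most $\varepsilon$ on every piece. ∎

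*Proof of Corollary 2.* Each factor $\sqrt2\,W_l^T$ has norm at most $\sqrt{2(1+\varepsilon)}$, and each layer is $\sqrt{1+\varepsilon}$-Lipschitz. The product of these two numbers is at most $2$. Telescoping assertion 3 of Corollary 1 gives
$$\|V(\mathcal G(x)-\mathcal G(x^*))-(x-x^*)\|\le\varepsilon\sum_{l=1}^H2^{l-1}\|x-x^*\|\le\tfrac14\|x-x^*\|.$$

Layer $l$ cuts each linear region in $\mathbb R^k$ into at most $(en_l/k)^k$ regions. The range of $\mathcal G$ is thus contained in at most $\prod_l(en_l/k)^k$ subspaces of dimension at most $k$. Form all sums of two such subspaces and the range of $V^T$. The Gaussian subspace embedding bound [8] and a union bound show that, with probability at least $1-p$, the bilinear form $A^TA-I$ has norm at most $2^{-H-2}$ on each of these sums. Hence
$$\|V(A^TA-I)(\mathcal G(x)-\mathcal G(x^*))\|\le\tfrac14\|x-x^*\|,\qquad\|VA^T\|\le2^{H+1}.$$
It follows that $\|x^{i+1}-x^*\|\le\frac12\|x^i-x^*\|+2^{H+1}\|e\|$, and induction gives the claim. ∎

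*Proof of Proposition 1.* We have $\Phi(u)-\Phi(-u)=\sqrt2\,Wu$. The distortion is therefore at least the condition number of $W$, which is infinite if $m<c$. The same identity bounds the infimum in Definition 2 by $\|Wu\|/(\sqrt2\|u\|)$. For generic $x$ we have $\|J_xu\|^2+\|J_{-x}u\|^2=2\|Wu\|^2$, so the supremum is at least $\|Wu\|/\|u\|$. This gives the bound $\sqrt2$.

Now let $u(t)=\cos(2\pi\omega\cdot t/K)$ in the first channel and zero in the others, where $\omega\in(\mathbb Z/K)^d$ and $2\omega\ne0$. Then $\|Wu\|^2/\|u\|^2$ is the mean of $m$ independent standard exponential variables. These ratios are independent for different pairs $\pm\omega$, and there are at least $n$ such pairs.

Each ratio is at least $1/2$ with probability at least $1/2$. It is at most $a=1/(3\kappa^2)$ with probability at least
$$e^{-am}\frac{(am)^m}{m!}\ge(a/e)^m\ge n^{-1/2}.$$
With the stated probability both kinds of frequency occur, and then the condition number exceeds $\kappa$. ∎

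## 5 Conclusion and future work

A Gaussian convolutional ReLU layer has nearly optimal distortion with order $c+\log K$ output channels, and this order cannot be reduced. The guarantee holds for overlapping filters, for all inputs and image sizes, and in every fixed spatial dimension. It yields a globally convergent recovery method for convolutional generators of fixed depth.

Three questions remain. The power of $1/\varepsilon$ in Theorem 1 is large, and we do not know whether it can be lowered to two. The requirements of Corollary 2 grow exponentially with the depth. Finally, we have not established a version of the WDC for two different inputs, whose patches may be concentrated at incomparable scales.

## References

1. A. Bora, A. Jalal, E. Price, A. G. Dimakis. Compressed sensing using generative models. ICML, 2017.
2. P. Hand, V. Voroninski. Global guarantees for enforcing deep generative priors by empirical risk. COLT, 2018. arXiv:1705.07576.
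3. F. Ma, U. Ayaz, S. Karaman. Invertibility of convolutional generative networks from partial measurements. NeurIPS, 2018.
4. C. Daskalakis, D. Rohatgi, M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. NeurIPS, 2020. arXiv:2006.04237.
5. M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, M. de Hoop. Globally injective ReLU networks. J. Mach. Learn. Res., 2022. arXiv:2006.08464.
6. I. Nachum, J. Hązła, M. Gastpar, A. Khina. A Johnson–Lindenstrauss framework for randomly initialized CNNs. ICLR, 2022.
7. Y. Cherapanamjeri, J. Nelson. Uniform approximations for randomized Hadamard transforms with applications. STOC, 2022. arXiv:2203.01599.
8. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
9. M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. 6, 1996.
10. N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. Probab. Theory Related Fields 162, 2015.
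11. D. Revuz, M. Yor. *Continuous Martingales and Brownian Motion*, 3rd ed. Springer, 1999.
12. H. Sedghi, V. Gupta, P. M. Long. The singular values of convolutional layers. ICLR, 2019.
13. K. Marton. A simple proof of the blowing-up lemma. IEEE Trans. Inform. Theory 32, 1986.
14. P. Hagelstein, I. Parissis. Solyanik estimates in harmonic analysis. Springer Proc. Math. Stat. 108, 2014.
15. Y. Xia, H. Zhou. The optimal condition number for ReLU function. arXiv preprint, 2025.
16. S. Kakade, A. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.
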